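\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain} \newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{\textbf{Noise-tolerant classification using\\ logarithmically many margins}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
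Margin pursuit runs gradient descent on a convex loss, with the aim of obtaining concentrated margins and a bound on the classification error. Under label noise, however, a convex loss of one linear score can have a useless minimizer. We determine how many scores it takes to repair this, and find that the answer is set by how concentrated the margins of the best classifier are. Suppose that each label is flipped with probability at most $\eta$, and that the noise-free margins lie within a factor $\kappa$ of each other. Allow any convex loss of $L$ linear scores, and any rule for turning its minimizer into a classifier. We prove that the least $L$ for which error $\alpha\in(\eta,1/2)$ can be guaranteed is
\[
(1+o(1))\,\frac{\log\kappa}{\log\frac{\alpha(1-\eta)}{\eta(1-\alpha)}}\qquad(\kappa\to\infty).
\]
The upper bound comes from an explicit loss, on which gradient descent has a dimension-free risk bound under unbounded inputs. The lower bound holds for exact minimizers of every convex loss.
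\end{abstract}

\section{Introduction}

Most classifiers are trained by minimizing a convex loss in place of the error rate. Convexity makes the computation reliable, but a separate argument is needed to show that the minimizer classifies well. When the learner may choose among all measurable functions, the calibration theory of Bartlett et al.~\cite{bjm} provides that argument. When the learner is restricted to linear scores $\ip{w}{x}$, it does not, and the outcome depends on the distribution of the margin $y\ip{w}{x}$.

Many authors have argued that the whole margin distribution matters, and that a concentrated one is desirable \cite{rs,zz}. Holland \cite{holland} turned this view into a simple procedure, \emph{margin pursuit}. One fixes a margin level, and runs gradient descent on a convex loss that penalizes deviations from that level on both sides. The purpose was to obtain, from a single convex loss and without bounding the inputs, a guarantee on classification error that the hinge loss does not offer.

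Label noise stands in the way. A few mislabeled examples of very large margin can outweigh all the others, and for this reason convex losses of one score fail even when the Bayes classifier is linear \cite{ls10,dgt}. The algorithms that tolerate input-dependent noise give up on a fixed convex objective: they solve a long sequence of problems, or change the loss as they go \cite{dgt,ckmy,ckst,dz}. Two questions remain. Can one fixed convex loss succeed if it is allowed several linear scores? If so, what does concentration of the margins save?

\paragraph{Our contributions}
We answer both questions, with a sharp leading constant (Theorem~\ref{thm:main}). Each additional score lets a convex loss tolerate a spread of margins that is larger by a fixed factor. Asymptotically, this factor is exactly the odds ratio between the target error and the noise rate. The result has two parts.
\begin{itemize}
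\item We give an explicit convex loss that attains this rate. It is calibrated for linear classifiers, and gradient descent on it has a dimension-free risk bound that needs only a second moment of the inputs.
\item We prove that no convex loss does better, however its minimizer is decoded. This remains true if $99\%$ of the margins are exactly equal. The proof attaches to the loss a rational function whose degree is at most the number of scores, and shows that its graph must be a long staircase.
\end{itemize}

\section{Algorithm introduction}

We first describe the closest earlier results, and then define our loss and the procedure that uses it.

\subsection{Related work}

Holland \cite{holland} uses the loss $s^{2}\rho((\gamma-u)/s)$ of the margin $u$. Here $\gamma$ is the margin level, $s$ is a scale, and $\rho$ is the integral of an influence function of Catoni's type. He bounds the excess surrogate risk of gradient descent, and passes to classification error through the comparison inequality of \cite{bjm}. That inequality concerns infima over all measurable functions. Versions for a restricted class are studied under the name $\mathcal{H}$-consistency \cite{ls13,ammz}, and they need further conditions. The case $L=1$ of Theorem~\ref{thm:lower} shows that margin pursuit needs such a condition too.

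Long and Servedio \cite{ls10} showed that random classification noise defeats a broad family of decreasing convex losses. When the noise rate is constant and known, a piecewise linear loss going back to Bylander \cite{bylander} avoids the problem. We consider \emph{Massart noise}, in which the flip probability may depend on $x$ but is at most $\eta$. Here the closest work is that of Diakonikolas, Gouleakis and Tzamos \cite{dgt}. For inputs and parameters in the unit ball and margin $\gamma$, they show that minimizing a convex loss of one score can give an error that exceeds $\eta$ by a factor of order $1/\gamma$. They also reach error $\eta+\epsilon$ by solving a sequence of convex problems, each of which removes a region of confident predictions. Their bound on the number of linear scores used is polynomial in $1/\gamma$ and $1/\epsilon$.

Later algorithms output a single halfspace \cite{ckmy} and need only $\widetilde{O}(\gamma^{-2}\epsilon^{-2})$ examples \cite{ckst,dz}. They reweight the data using the current iterate, and so do not minimize a fixed convex risk. We share their benchmark $\eta+\epsilon$; competing with the Bayes error itself is hard for statistical query algorithms \cite{dk}. For adversarial label noise, limits of convex losses of one score are given in \cite{blss,dls,dktz}.

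Counting the scores of a loss follows the convex calibration dimension of Ramaswamy and Agarwal \cite{ra}. In their setting the scores are unrestricted functions of $x$, and binary classification has dimension one. Allowing an arbitrary decoder follows Chornomaz, Moran and Waknine \cite{cmw}, who bound the total number of parameters in convex formulations of noise-free problems. We know of no earlier upper or lower bound for convex losses of several linear scores under Massart noise.

\subsection{Proposed algorithm}

Fix a target error $\lambda\in(0,1/2)$, a number of scores $L$, and a scale $M\geq2$. The parameter is a matrix $W\in\RR^{L\times d}$ with rows $w_{1},\dots,w_{L}$, and an example has the vector of margins $u=yWx$. Each margin is pushed towards the level $1$ by
\[
\varphi(a)=\max\{\lambda-(1-\lambda)a,\ \lambda-\lambda a,\ 0\},
\]
which is a multiple of the double hinge loss of Bartlett and Wegkamp \cite{bw}. Let $\xi_{1},\dots,\xi_{L}$ be independent and uniform on $[0,1]$. Our loss is $\Phi_{0}(u)=\exx_{\xi}\Phi_{0}(u;\xi)$, where
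\begin{equation}\label{eq:loss}
\Phi_{0}(u;\xi)=\sum_{j=1}^{L}M^{-2j}\max\bigl\{\varphi(u_{j}),\ M(|u_{1}|-\xi_{1}),\ \dots,\ M(|u_{j-1}|-\xi_{j-1})\bigr\}.
\end{equation}
This function is convex, Lipschitz and non-negative. Like margin pursuit, it penalizes large margins of either sign. The penalty has a different job here: once an early score is confident about an example, the penalty takes over the later maxima, and the later scores no longer see that example.

To classify $x$, draw a fresh $\xi$ and output $\sign\ip{w_{j}}{x}$ for the first $j$ with $|\ip{w_{j}}{x}|>\xi_{j}$. If there is no such $j$, toss a fair coin. This is a randomized form of the decision lists used in \cite{dgt}.

Let $G(u;\xi)$ be the subgradient of (\ref{eq:loss}) obtained by differentiating the first entry that attains each maximum. We use the right derivative $\varphi'$ of $\varphi$, and derivative $0$ for $|\cdot|$ at the origin. Each score gets its own step size, so we put $H_{j}(u;\xi)=M^{2j}G_{j}(u;\xi)$. Algorithm~\ref{algo} is the resulting stochastic gradient descent.

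\begin{algorithm}
\caption{Gradient descent on the multi-score loss.}\label{algo}
\begin{algorithmic}
\State \textbf{input:} independent examples $(x_{1},y_{1}),\dots,(x_{n},y_{n})$
\State \textbf{parameters:} $\lambda$, $L$, $M$, step size $\mu>0$; start from $W_{1}=0$
\For{$k=1,\dots,n$}
\State draw $\xi$, and set $W_{k+1}\gets W_{k}-\mu\,H(y_{k}W_{k}x_{k};\xi)\,y_{k}x_{k}^{T}$
\EndFor
\State \textbf{output:} $\widehat{W}$, drawn uniformly from $W_{1},\dots,W_{n}$
\end{algorithmic}
\end{algorithm}

\begin{rmk}[Why few scores should suffice]
Move score $j$ in the direction of the best classifier. On examples where this score is not yet confident, the expected loss falls at a rate at least $\lambda-\eta$ times their noise-free margin. On confident examples, it rises at a rate at most $\eta(1-\lambda)$ times their margin. At a minimizer these effects balance. The confident examples therefore carry a fixed fraction of the total margin that score $j$ sees, and the total decays geometrically with $j$.
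\end{rmk}

\section{Theoretical analysis}

\paragraph{Notation}
Fix $\eta\in(0,1/2)$. Let $\PP(\eta)$ consist of the distributions on $\RR^{d}\times\{-1,1\}$, for any $d$, such that $v_{X}=\exx\|x\|^{2}<\infty$ and
\[
\prr\{y\neq\sign\ip{w^{\ast}}{x}\mid x\}\leq\eta
\]
for some unit vector $w^{\ast}$. We call $|\ip{w^{\ast}}{x}|$ the \emph{noise-free margin}. The subclass $\PP(\eta,\kappa)$ requires that, for some $\gamma>0$, this margin lie in $[\gamma,\kappa\gamma]$ almost surely. It places no bound on $\|x\|$. For $\lambda\in(\eta,1/2)$, write the odds ratio as
\[
\omega(\lambda)=\frac{\lambda(1-\eta)}{\eta(1-\lambda)}>1.
\]

\begin{defn}
A \emph{convex method with $L$ scores} consists of a convex loss $\Phi:\RR^{L}\to[0,\infty)$ and a decoder, which assigns a possibly randomized classifier to every matrix $W$ with $L$ rows. Write $R(W)$ for the error probability of that classifier, and put
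\[
R_{\Phi}(W)=\exx\Phi(yWx),\qquad R_{\Phi}^{\ast}=\inf_{W}R_{\Phi}(W).
\]
The method \emph{attains error $\alpha$} on a class if, for each distribution in the class, there is a $\delta>0$ such that $R_{\Phi}(W)\leq R_{\Phi}^{\ast}+\delta$ implies $R(W)\leq\alpha$. Let $L^{\ast}(\eta,\alpha,\kappa)$ be the least number of scores with which error $\alpha$ can be attained on $\PP(\eta,\kappa)$.
\end{defn}

The loss and the decoder may depend on $\eta$, $\alpha$ and $\kappa$. Non-negativity costs nothing, since a loss that is unbounded below has $R_{\Phi}^{\ast}=-\infty$ on a single noise-free example. All proofs are in Section~\ref{sec:appendix}.

\paragraph{A loss calibrated for linear classifiers}
Take any distribution in $\PP(\eta)$, any $\lambda\in(\eta,1/2)$, and any reference level $\gamma>0$. Define
\[
m=\frac{y\ip{w^{\ast}}{x}}{\gamma},\qquad t=|m|,\qquad B=\exx\Bigl(1+\frac{2t}{\lambda}\Bigr)^{2},\qquad c_{j}=\frac{\omega(\lambda)^{j-1-L}}{\eta(1-\lambda)}\quad(1\leq j\leq L).
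\]
Our upper bounds depend on the margin distribution through
\begin{equation}\label{eq:alphabar}
\bar\alpha=\lambda+\prr\{t<1\}+\frac{\exx t}{\omega(\lambda)^{L}}+\frac{L^{2}B}{M}.
\end{equation}
In the next three statements, $R(W)$ refers to the decision list defined above. The basic fact is that a large error forces a large gradient in one fixed direction.

\begin{lem}[Error controls the gradient]\label{lem:key}
For every $W$, with $u=yWx$,
\[
\exx\ip{H(u;\xi)}{u-mc}\geq R(W)-\bar\alpha .
\]
\end{lem}

\begin{prop}[Calibration]\label{prop:calib}
For every $W$,
\[
R(W)\leq\bar\alpha+2M^{L}\sqrt{B\,\bigl(R_{\Phi_{0}}(W)-R_{\Phi_{0}}^{\ast}\bigr)} .
\]
\end{prop}

\begin{rmk}[Role of the margin distribution]
The infimum $R_{\Phi_{0}}^{\ast}$ is over linear scores only, so there is no approximation error left to control. The loss does not involve $\gamma$, and the bound holds for the best choice of $\gamma$. The last term of (\ref{eq:alphabar}) can be made small by increasing $M$, without adding scores. What sets $L$ is therefore the logarithm of the ratio between the mean margin and a low quantile of the margin.
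\end{rmk}

\paragraph{Risk bound for gradient descent}
The factor $M^{L}$ in Proposition~\ref{prop:calib} is large, but Algorithm~\ref{algo} does not pay it.

\begin{thm}\label{thm:gd}
With step size $\mu=\bigl(2\gamma(\lambda-\eta)\sqrt{Lv_{X}n}\bigr)^{-1}$, the output of Algorithm~\ref{algo} satisfies
\[
\exx R(\widehat{W})\leq\bar\alpha+\frac{2}{\gamma(\lambda-\eta)}\sqrt{\frac{Lv_{X}}{n}} .
\]
\end{thm}

\begin{rmk}[Interpretation]
Suppose that the noise-free margin is at least $\gamma$, so that $\exx t\leq\sqrt{v_{X}}/\gamma$. Take $\lambda=\eta+\epsilon$, a suitable $L=O(\epsilon^{-1}\log(v_{X}/(\gamma^{2}\epsilon)))$, and $M$ large. Then $\widetilde{O}(v_{X}\gamma^{-2}\epsilon^{-5})$ examples give expected error $\eta+O(\epsilon)$, in any dimension. If the noise rate is constant, this is an excess risk bound relative to the best linear classifier, which is the form of guarantee sought in \cite{holland}. The dependence on $\epsilon$ is worse than in \cite{ckst,dz}. The point is that the objective is one fixed convex risk.
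\end{rmk}

\paragraph{The number of scores, with discussion}
We now show that no other convex loss can use its scores more efficiently.

\begin{thm}\label{thm:lower}
Fix $0<\eta<\lambda<1/2$ and $0<\varepsilon<1$. There is a $\kappa_{0}$, depending only on these three numbers, such that the following holds whenever
\[
\kappa\geq\kappa_{0}\qquad\text{and}\qquad L\leq(1-\varepsilon)\frac{\log\kappa}{\log\omega(\lambda)} .
\]
For every convex $\Phi:\RR^{L}\to[0,\infty)$, there are finitely supported $P_{+},P_{-}\in\PP(\eta,\kappa)$, in a common dimension $d\leq L+1$, with these properties.
\begin{enumerate}
\item One matrix minimizes $R_{\Phi}$ exactly under both $P_{+}$ and $P_{-}$.
\item For every classifier, the average of its errors under $P_{+}$ and $P_{-}$ is at least $(1-\varepsilon)\lambda$.
\item Under each distribution, the noise-free margin takes values in $\{1,\kappa\}$, and it equals $1$ with probability at least $1-\varepsilon$.
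\end{enumerate}
\end{thm}

Together with Proposition~\ref{prop:calib}, this gives our main result.

\begin{thm}\label{thm:main}
For all $0<\eta<\alpha<1/2$,
\[
\lim_{\kappa\to\infty}\frac{L^{\ast}(\eta,\alpha,\kappa)}{\log\kappa}=\left(\log\frac{\alpha(1-\eta)}{\eta(1-\alpha)}\right)^{-1}.
\]
The limit is attained by the loss $\Phi_{0}$, with a tolerance $\delta$ that does not depend on the distribution or on the dimension.
\end{thm}

\begin{rmk}[Which kind of concentration matters]
Informally, the best convex loss with $L$ scores multiplies the odds of error by $\kappa^{1/L}$. In particular, no finite number of scores works for all margin distributions. By property 3 of Theorem~\ref{thm:lower}, it is not enough for the margins to be concentrated in a robust sense, such as around their median. A small fraction of overconfident examples already forces the full count.
\end{rmk}

\begin{rmk}[Scope of the lower bound]
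Theorem~\ref{thm:lower} extends in three directions.
\begin{itemize}
\item For a non-negative convex loss of the general form $\Phi(Wx,y)$, apply the theorem to $(\Phi(u,1)+\Phi(-u,-1))/2$, and mix each example equally with $(-x,-y)$.
\item Multiplying the inputs by a large constant makes the bad minimizer arbitrarily small. A norm constraint on $W$ therefore does not help on $\PP(\eta,\kappa)$.
\item One can instead shrink the coordinates orthogonal to $w^{\ast}$, and append a coordinate with an independent random sign to make all input norms equal. By Jensen's inequality, the minimizer can ignore the new coordinate. So the same count holds on the unit sphere with geometric margin $1/(2\kappa)$, for unconstrained $W$.
\end{itemize}
The theorem does not cover nonlinear feature maps.
\end{rmk}

\begin{rmk}[Adversarial noise]
The pointwise bound on the noise is essential to the upper bound. Let $(x,y)$ equal $(\kappa,-1)$ with probability $1/(\kappa+1)$, and $(1,1)$ otherwise. Then $\exx yx=0$, so by Jensen's inequality $W=0$ minimizes $R_{\Phi}$ for every convex $\Phi$ and every $L$. The same holds with all labels reversed. No number of scores helps here.
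\end{rmk}

\section{Concluding remarks}

A single convex loss, minimized by gradient descent, can give a classification guarantee for noisy linear classification with unbounded inputs. It needs a number of scores that is logarithmic in the spread of the margin distribution, and we found the leading constant. This gives a precise sense to the idea behind margin pursuit, that concentrated margins are the favorable case for a convex loss. We have not determined whether the factor $M^{L}$ in Proposition~\ref{prop:calib} can be made polynomial in $\kappa$, or whether the count changes when both the inputs and the parameters are confined to unit balls.

\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}

We use one standard fact about convex functions, and one estimate for rational functions.

\begin{lem}\label{lem:chain}
Let $F:\RR^{L}\to\RR$ be convex, and let $v(\tau)$ be a continuously differentiable path. Then $F(v(\tau))$ is locally Lipschitz. Wherever its derivative exists, it equals $\ip{g}{v'(\tau)}$ for every $g\in\partial F(v(\tau))$.
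\end{lem}
\begin{proof}
Finite convex functions are locally Lipschitz, and $F(v(\cdot))-\ip{g}{v(\cdot)}$ has a minimum at $\tau$.
\end{proof}

The next lemma says that a rational function of degree $L$ which descends slowly can take only about $L$ steps. Treating zeros and poles on a logarithmic scale goes back to Newman \cite{newman}.

\begin{lem}\label{lem:rational}
Let $f=P/Q$, where $P$ and $Q$ are real polynomials that are positive on $[0,s^{\ast}]$, with $P(0)=Q(0)=1$, $\deg P\leq L-1$ and $\deg Q\leq L$. Let $0<2\beta\leq\log D$, and suppose that
\[
f(s)\leq e^{\beta}f(s')\qquad\text{whenever }0<s<s'\leq\min\{Ds,s^{\ast}\}.
\]
Then
\[
\log\frac{1}{f(s^{\ast})}\leq L\beta\Bigl(1+\frac{4\log(16L)}{\log D}\Bigr)+\frac12 .
\]
\end{lem}
\begin{proof}
For $r\leq\log s^{\ast}$, put
\[
g(r)=\frac{d}{dr}\log f(e^{r})=\sum_{z}\pm\frac{e^{r}}{e^{r}-z}.
\]
The sum runs over the complex roots of $P$ and $Q$, with multiplicity. There are at most $2L$ of them, and none is zero. The integral of $g$ is $\log f(s^{\ast})$. Set $a=\beta/\log D\leq1/2$ and $h=\log(16L)$, and split the domain into three parts.

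\emph{Points where $g<-a$.} With $s=e^{r}$, the function $g+a$ has the sign of $s(P'Q-PQ')+aPQ$. This polynomial has degree at most $2L-1$ and is positive at $0$. It is therefore negative on at most $L$ maximal intervals. None of these has length $\log D$ or more in the variable $r$, since $\log f$ would then fall by more than $\beta$ within length $\log D$. By the hypothesis, each interval contributes at least $-\beta$ to the integral.

\emph{Other points within distance $h$ of some $\log|z|$.} These have measure at most $4Lh$, and contribute at least $-4Lha$.

\emph{The remaining points.} Here the term for $z$ is within $2e^{-|r-\log|z||}$ of an integer, and these errors add up to at most $4Le^{-h}=1/4$. Since $g\geq-1/2$, the sum of the integers is non-negative. Thus $g(r)\geq-2\sum_{z}e^{-|r-\log|z||}$, and this part contributes at least $-8Le^{-h}=-1/2$.

Adding the three contributions proves the claim.
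\end{proof}

\subsection{Proofs of results in the main text}

Throughout, $\omega=\omega(\lambda)$. For the upper bounds, we use the following consequences of the definition of $c$:
\begin{equation}\label{eq:c}
\eta(1-\lambda)c_{j}=\omega^{j-1-L},\qquad(\lambda-\eta)c_{j}=\omega^{j-L}-\omega^{j-1-L},\qquad c_{j}\leq\frac{1}{\lambda(1-\eta)}\leq\frac{2}{\lambda}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Step 1: reduction to weights that do not depend on the label.} From (\ref{eq:loss}), we have $H_{j}=I_{j}\varphi'(u_{j})+e_{j}$. Here $I_{j}$ indicates that $\varphi(u_{j})$ attains the $j$th maximum, and $e_{j}$ collects the contributions of the later maxima. These satisfy
\[
e_{j}u_{j}\geq0,\qquad|e_{j}|\leq M\sum_{k\geq1}M^{-2k}\leq\frac{2}{M}.
\]
In particular $|H_{j}|\leq2$. For $1\leq j\leq L+1$, put $g_{j}=\prod_{i<j}(1-|u_{i}|)_{+}$, which does not depend on $y$. Since
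\[
\exx_{\xi}I_{j}=\prod_{i<j}\prr\{\xi_{i}\geq|u_{i}|-\varphi(u_{j})/M\},
\]
we have $0\leq\exx_{\xi}I_{j}-g_{j}\leq(L-1)\varphi(u_{j})/M$.

The product $\varphi'(u_{j})(u_{j}-mc_{j})$ is negative only if $mc_{j}<u_{j}<1$. In that case, both its absolute value and $\varphi(u_{j})$ are at most $1+tc_{j}$. Also, $e_{j}(u_{j}-mc_{j})\geq-2tc_{j}/M\geq-(1+tc_{j})^{2}/M$. Summing over $j$ gives
\begin{equation}\label{eq:ideal}
\exx_{\xi}\ip{H}{u-mc}\geq\sum_{j=1}^{L}g_{j}\,\varphi'(u_{j})(u_{j}-mc_{j})-\frac{L^{2}}{M}\Bigl(1+\frac{2t}{\lambda}\Bigr)^{2}.
\end{equation}

\emph{Step 2: averaging over the label.} Fix $x$, let $p\leq\eta$ be its flip probability, and put $v=\sign(\ip{w^{\ast}}{x})\,Wx$. Then $(u,m)$ equals $(v,t)$ with probability $1-p$, and $(-v,-t)$ otherwise. The conditional mean of the sum in (\ref{eq:ideal}) is
\[
\sum_{j=1}^{L}g_{j}\,\psi(v_{j})(v_{j}-tc_{j}),\qquad\psi(a)=(1-p)\varphi'(a)-p\,\varphi'(-a),
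\]
where $\psi$ takes the following values:
\[
\begin{array}{c|ccccc}
 & a\leq-1 & -1<a<0 & a=0 & 0<a<1 & a\geq1\\ \hline
\psi(a) & -(1-p)(1-\lambda) & -(1-p-\lambda) & -(1-2p)\lambda & p-\lambda & p(1-\lambda)
\end{array}
\]

Let $\err_{j}$ be the conditional error of predicting with score $j$. It equals $p$ if $v_{j}>0$, and $1-p$ if $v_{j}<0$. The table shows that $\psi(v_{j})v_{j}\geq\min\{1,|v_{j}|\}(\err_{j}-\lambda)$. The decision list uses score $j$ with probability $g_{j}\min\{1,|v_{j}|\}$, and tosses a coin with probability $g_{L+1}$. Its conditional error $\err$ therefore satisfies
\begin{equation}\label{eq:radial}
\sum_{j}g_{j}\psi(v_{j})v_{j}\geq\err-\lambda-g_{L+1}\Bigl(\frac12-\lambda\Bigr).
\end{equation}

\emph{Step 3: a telescoping sum.} Let $J$ be the first index with $|v_{J}|\geq1$, or $J=L+1$ if there is none. For $j<J$, we have $-\psi(v_{j})\geq\lambda-\eta$ and $g_{j}\geq g_{J}$. By (\ref{eq:c}),
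\[
-\sum_{j<J}g_{j}\psi(v_{j})c_{j}\geq g_{J}\bigl(\omega^{J-1-L}-\omega^{-L}\bigr).
\]
If $J\leq L$, then $-\psi(v_{J})c_{J}\geq-\omega^{J-1-L}$, and $g_{j}=0$ for all $j>J$. In both cases,
\begin{equation}\label{eq:telescope}
-\sum_{j=1}^{L}g_{j}\psi(v_{j})c_{j}\geq g_{L+1}-\omega^{-L}.
\end{equation}
Add $t$ times (\ref{eq:telescope}) to (\ref{eq:radial}). The resulting lower bound is at least $\err-\lambda-I\{t<1\}-t\omega^{-L}$. Taking expectations over $x$ and using (\ref{eq:ideal}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:calib}]
Let $W^{\ast}$ have rows $w_{j}^{\ast}=c_{j}w^{\ast}/\gamma$, so that $yW^{\ast}x=mc$. For $\tau\geq0$, let $W(\tau)$ have rows
\[
\theta_{j}w_{j}+(1-\theta_{j})w_{j}^{\ast},\qquad\theta_{j}=\exp(-M^{2j}\tau).
\]
Along this path, the margins satisfy $u_{j}'=-M^{2j}(u_{j}-mc_{j})$. Lemma~\ref{lem:chain}, Fubini's theorem and Lemma~\ref{lem:key} give, for every $T\geq0$,
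\begin{equation}\label{eq:path}
R_{\Phi_{0}}(W)-R_{\Phi_{0}}^{\ast}\geq R_{\Phi_{0}}(W)-R_{\Phi_{0}}(W(T))\geq\int_{0}^{T}\bigl(R(W(\tau))-\bar\alpha\bigr)\,d\tau .
\end{equation}

Let $a_{j}$ be the score $\ip{w_{j}}{x}$ clipped to $[-1,1]$. The mean prediction of the list is $\sum_{j}a_{j}\prod_{i<j}(1-|a_{i}|)$, which is $2$-Lipschitz in each $a_{j}$. Its conditional error is thus $1$-Lipschitz in each $a_{j}$. By time $\tau$, the clipped score has moved by at most
\[
(1-\theta_{j})(1+tc_{j})\leq M^{2j}\tau(1+2t/\lambda).
\]
Hence $R(W(\tau))\geq R(W)-2M^{2L}B\tau$. If $\Delta=R(W)-\bar\alpha$ is positive, take $T=\Delta/(2M^{2L}B)$ in (\ref{eq:path}). The excess surrogate risk is then at least $\Delta^{2}/(4M^{2L}B)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
With $W^{\ast}$ as above and the Frobenius inner product, $\ip{H\,yx^{T}}{W-W^{\ast}}=\ip{H}{u-mc}$. Since $\|H\|^{2}\leq4L$, Lemma~\ref{lem:key} applied conditionally on $W_{k}$ gives
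\[
\exx\|W_{k+1}-W^{\ast}\|^{2}\leq\exx\|W_{k}-W^{\ast}\|^{2}-2\mu\bigl(\exx R(W_{k})-\bar\alpha\bigr)+4\mu^{2}Lv_{X}.
\]
Summing over $k$ yields
\[
\exx R(\widehat{W})\leq\bar\alpha+\frac{\|W^{\ast}\|^{2}}{2\mu n}+2\mu Lv_{X}.
\]
By (\ref{eq:c}), $\|W^{\ast}\|\leq\sum_{j}c_{j}/\gamma\leq1/(\gamma(\lambda-\eta))$. Substituting $\mu$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof, the symbols $c$ and $t$ are reused. For $p\in[0,1/2]$, write
\[
C_{p}(v)=(1-p)\Phi(v)+p\,\Phi(-v).
\]

\emph{Step 1: removing redundant scores.} Call $\Phi$ \emph{reducible} if some singular matrix $\Pi$ satisfies $\Phi(\Pi v)\leq\Phi(v)$ for all $v$. Then $R_{\Phi}(\Pi W)\leq R_{\Phi}(W)$ under every distribution. A minimizer for the restriction of $\Phi$ to the range of $\Pi$ is therefore also a minimizer for $\Phi$. By induction on $L$, we may assume that $\Phi$ is not reducible. In the base case $L=0$, take $x$ uniform on $\{-1,1\}$, with $y=x$ under $P_{+}$ and $y=-x$ under $P_{-}$.

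It follows that $\Phi(v)+\Phi(-v)$ has bounded sublevel sets. Otherwise, $\Phi$ would be bounded on some line through the origin, and hence constant on every parallel line. Projecting out that direction would then reduce it. So $C_{p}$ has bounded sublevel sets for each $p>0$.

Let $v_{0}$ minimize $C_{\lambda}$. By the sum rule for subgradients, there is an $\ell\in\RR^{L}$ such that, for all $v$,
\begin{equation}\label{eq:support}
\Phi(v)\geq\Phi(v_{0})-\lambda\ip{\ell}{v-v_{0}},\qquad\Phi(-v)\geq\Phi(-v_{0})+(1-\lambda)\ip{\ell}{v-v_{0}}.
\end{equation}

\emph{Step 2: the distributions.} We take $d=L+1$ and $w^{\ast}=(0,\dots,0,1)$, and aim to make $W_{0}=[\,I_{L}\ \ 0\,]$ a minimizer. An \emph{atom} is a triple $(v,t,p)\in\RR^{L}\times\{1,\kappa\}\times\{0,\eta\}$. It stands for the input $x=(v,t)$, labeled $+1$ with probability $1-p$. Its risk $C_{p}(Wx)$ has the subgradient $gx^{T}$ at $W_{0}$, for each $g\in\partial C_{p}(v)$. Let $\mathcal{F}$ be the set of all these matrices, over all atoms. Put
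\[
\sigma=\frac{2\lambda(1-\lambda)(1-\varepsilon)}{\varepsilon}.
\]
We will show that
\begin{equation}\label{eq:goal}
\sigma\,\ell\,(w^{\ast})^{T}\in\conv\mathcal{F}.
\end{equation}

This suffices. Let $P_{+}$ put mass $\varepsilon$ on the finite mixture of atoms given by (\ref{eq:goal}). Put mass $(1-\varepsilon)(1-\lambda)$ on $x=(v_{0},1)$ with label $+1$, and mass $(1-\varepsilon)\lambda$ on $x=(v_{0},-1)$ with label $-1$. By (\ref{eq:support}), these two examples contribute the subgradient
\[
(1-\varepsilon)\lambda(1-\lambda)\,\ell\,\bigl((v_{0},-1)-(v_{0},1)\bigr)^{T}=-\varepsilon\sigma\,\ell\,(w^{\ast})^{T}.
\]
Thus $0\in\partial R_{\Phi}(W_{0})$. Obtain $P_{-}$ by negating the last coordinate of $x$. By symmetry, $W_{0}$ is again a minimizer. Both distributions lie in $\PP(\eta,\kappa)$ and have property 3. Each of the two inputs $(v_{0},\pm1)$ has mass at least $(1-\varepsilon)\lambda$ with one label under $P_{+}$, and with the opposite label under $P_{-}$. This gives property 2.

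\emph{Step 3: a linear flow.} Suppose that (\ref{eq:goal}) fails. Separating a point from a convex set gives a non-zero matrix $[\,-A\ \ c\,]$, with $A\in\RR^{L\times L}$ and $c\in\RR^{L}$, such that
\[
\ip{g}{tc-Av}\leq\sigma\ip{\ell}{c}\qquad\text{for all atoms }(v,t,p)\text{ and all }g\in\partial C_{p}(v).
\]
Taking $g=0$ at a minimizer of $C_{\eta}$ shows that $\ip{\ell}{c}\geq0$. The flow of the equation $v'=tc-Av$ is
\[
T_{t}^{\tau}v=e^{-\tau A}v+t\,\zeta(\tau),\qquad\zeta(\tau)=\int_{0}^{\tau}e^{-rA}c\,dr .
\]
By Lemma~\ref{lem:chain}, for all atoms and all $\tau\geq0$,
\begin{equation}\label{eq:flow}
C_{p}(T_{t}^{\tau}v)\leq C_{p}(v)+\sigma\ip{\ell}{c}\,\tau .
\end{equation}

\emph{Step 4: the case $\ip{\ell}{c}=0$ is impossible.} In this case, (\ref{eq:flow}) with $p=\eta$ shows that all orbits are bounded. Hence so are $e^{-\tau A}$ and $\zeta(\tau)$. Along some sequence of horizons tending to infinity, their time averages converge to a matrix $\Pi$ and a vector $z$. The time averages of their derivatives tend to zero, so $A\Pi=0$ and $Az=c$. In particular $A\neq0$, and $\Pi$ is singular.

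Clearly $\Pi k=k$ for $k\in\ker A$. Also $z$ is a fixed point of $T_{1}^{\tau}$, so $\Pi z+z=z$, that is, $\Pi z=0$. Averaging (\ref{eq:flow}) over time and using convexity gives
\[
C_{p}(\Pi v+tz)\leq C_{p}(v)\qquad\text{for all atoms }(v,t,p).
\]
Apply this with $v=k+z$ and with $v=k+\kappa z$, where $k\in\ker A$. We obtain $C_{p}(k+z)=C_{p}(k+\kappa z)$ for both $p=0$ and $p=\eta$. Hence $\Phi(-k-z)=\Phi(-k-\kappa z)$.

Replacing $k$ by $-k$, we see that the convex function $r\mapsto\Phi(k+rz)$ takes equal values at $-\kappa$ and $-1$. It is therefore non-decreasing on $[-1,\infty)$. With $k=\Pi v$, this yields
\[
\Phi(\Pi v)\leq\Phi(\Pi v+z)\leq\Phi(v)
\]
for all $v$. So $\Phi$ is reducible, contrary to Step 1. We may thus rescale $A$ and $c$ so that $\ip{\ell}{c}=1$.

\emph{Step 5: a scalar inequality.} Put $K=\sigma/\lambda$, and define
\[
S(\tau)=\ip{\ell}{\zeta(\tau)},\qquad b(\tau)=\ip{\ell}{e^{-\tau A}v_{0}-v_{0}}.
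\]
Apply (\ref{eq:flow}) with $(t,p)=(1,0)$, starting from $v_{0}$ and from $-v_{0}$. By (\ref{eq:support}), we get $-\lambda(b+S)\leq\sigma\tau$ and $(1-\lambda)(b-S)\leq\sigma\tau$. Therefore
\begin{equation}\label{eq:b}
|b(\tau)|\leq S(\tau)+K\tau .
\end{equation}

Next, follow a noisy example of large margin. For $v=T_{\kappa}^{\tau}v_{0}$, inequalities (\ref{eq:support}) and (\ref{eq:b}) give
\[
\Phi(-v)-\Phi(-v_{0})\geq(1-\lambda)\bigl((\kappa-1)S(\tau)-K\tau\bigr).
\]
Insert this in $C_{\eta}(v)-C_{\eta}(v_{0})\leq\sigma\tau$, and divide by $\lambda(1-\eta)$. The result is
\begin{equation}\label{eq:drop}
\frac{\Phi(v)-\Phi(v_{0})}{\lambda}\leq3K\tau-\frac{\kappa-1}{\omega}S(\tau).
\end{equation}
Since $\Phi\geq0$, this and (\ref{eq:b}) show that $S$ grows at most linearly:
\begin{equation}\label{eq:growth}
-K\tau\leq S(\tau)\leq\frac{\omega}{\kappa-1}\Bigl(3K\tau+\frac{\Phi(v_{0})}{\lambda}\Bigr).
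\end{equation}

Now continue from $v$ as a noise-free example of small margin. Let $\tilde v=T_{1}^{\tau'}v$, and write $\Delta=S(\tau+\tau')-S(\tau')$. By (\ref{eq:b}),
\[
\ip{\ell}{\tilde v-v_{0}}=b(\tau+\tau')+\kappa\Delta+S(\tau')\leq(\kappa+1)\Delta+2S(\tau')+K(\tau+\tau').
\]
By (\ref{eq:support}) and (\ref{eq:flow}), we also have $-\lambda\ip{\ell}{\tilde v-v_{0}}\leq\Phi(v)-\Phi(v_{0})+\sigma\tau'$. Combining these two bounds with (\ref{eq:drop}), we find that for all $\tau,\tau'\geq0$,
\begin{equation}\label{eq:scalar}
\frac{\kappa-1}{\omega}S(\tau)\leq(\kappa+1)\bigl(S(\tau+\tau')-S(\tau')\bigr)+2S(\tau')+4K(\tau+\tau').
\end{equation}

\emph{Step 6: a rational function.} For $s>0$, define
\[
f(s)=\frac{1}{s^{2}}\int_{0}^{\infty}S(\tau)e^{-\tau/s}\,d\tau .
\]
By (\ref{eq:growth}), $f$ is real-analytic on $(0,\infty)$, and
\begin{equation}\label{eq:limit}
\limsup_{s\to\infty}f(s)\leq\frac{3K\omega}{\kappa-1}.
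\end{equation}
For small $s$, integration by parts gives $f(s)=\ip{\ell}{(I_{L}+sA)^{-1}c}$. By Cramer's rule and analytic continuation, $f=P/Q$ on $(0,\infty)$, for coprime real polynomials with $\deg P\leq L-1$, $\deg Q\leq L$ and $P(0)=Q(0)=1$. Since $f$ is finite, $Q$ has no positive root.

Let $\tau$ and $\tau'$ be independent exponential variables with means $s<s'$. Then $\exx S(\tau)=sf(s)$, and $\tau+\tau'$ has density $(e^{-r/s'}-e^{-r/s})/(s'-s)$. Take expectations in (\ref{eq:scalar}) and divide by $s$ to get
\begin{equation}\label{eq:f}
\frac{\kappa-1}{\omega}f(s)\leq(\kappa+1)\frac{s'f(s')-sf(s)}{s'-s}+\frac{2s'}{s}f(s')+4K\Bigl(1+\frac{s'}{s}\Bigr).
\end{equation}

Set $D=\exp\sqrt{\log\kappa}$. For large $\kappa$, the number $D^{2}/\kappa$ lies strictly between the bound in (\ref{eq:limit}) and $f(0)=1$. Let $s^{\ast}$ be the first point at which $f(s^{\ast})=D^{2}/\kappa$. Suppose that $s<s'\leq\min\{Ds,s^{\ast}\}$ and $f(s')\leq f(s)$. The divided difference in (\ref{eq:f}) is then at most $f(s')$. The last term is at most $8KD\leq(8K\kappa/D)f(s')$. Hence $f(s)\leq e^{\beta}f(s')$, where
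\[
e^{\beta}=\omega\,\frac{\kappa+1+2D+8K\kappa/D}{\kappa-1}.
\]
Since $\beta>0$, the same inequality holds when $f(s')>f(s)$.

As $\kappa\to\infty$, we have $\beta\to\log\omega$, so $2\beta\leq\log D$ for large $\kappa$. Lemma~\ref{lem:rational} and the assumed bound on $L$ now give
\[
\log\kappa-2\sqrt{\log\kappa}\leq L\beta\Bigl(1+\frac{4\log(16L)}{\sqrt{\log\kappa}}\Bigr)+\frac12\leq(1-\varepsilon+o(1))\log\kappa .
\]
The $o(1)$ term depends only on $\kappa$, $\eta$, $\lambda$ and $\varepsilon$. For large $\kappa$ this is a contradiction, which proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the lower bound, take $\lambda\in(\alpha,1/2)$ and any $\varepsilon>0$ with $(1-\varepsilon)\lambda>\alpha$. In the setting of Theorem~\ref{thm:lower}, the classifier decoded from the common minimizer has error greater than $\alpha$ under $P_{+}$ or under $P_{-}$. Hence
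\[
\liminf_{\kappa\to\infty}\frac{L^{\ast}(\eta,\alpha,\kappa)}{\log\kappa}\geq\frac{1-\varepsilon}{\log\omega(\lambda)} .
\]
Let $\varepsilon\to0$, and then let $\lambda$ decrease to $\alpha$.

For the upper bound, take $\lambda\in(\eta,\alpha)$, and put $\Delta=(\alpha-\lambda)/3$ and $B_{0}=(1+2\kappa/\lambda)^{2}$. Use the loss $\Phi_{0}$ with
\[
L=\left\lceil\frac{\log(\kappa/\Delta)}{\log\omega(\lambda)}\right\rceil,\qquad M=\frac{L^{2}B_{0}}{\Delta}.
\]
Every distribution in $\PP(\eta,\kappa)$ has a level $\gamma$ for which $1\leq|\ip{w^{\ast}}{x}|/\gamma\leq\kappa$. For this level, $B\leq B_{0}$ and $\bar\alpha\leq\lambda+2\Delta$. By Proposition~\ref{prop:calib}, excess surrogate risk at most $\delta=\Delta^{2}/(4M^{2L}B_{0})$ implies $R(W)\leq\alpha$. Therefore
\[
\limsup_{\kappa\to\infty}\frac{L^{\ast}(\eta,\alpha,\kappa)}{\log\kappa}\leq\frac{1}{\log\omega(\lambda)},
\]
and it remains to let $\lambda$ increase to $\alpha$.
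\end{proof}

\end{document}
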